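# The cost of sparse model selection for weakly coupled quantum Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum Akaike criterion of Yano and Yamamoto, fitting a parameter costs more relative entropy than it does classically. The factor is the ratio of the Bogoljubov–Kubo–Mori (BKM) Fisher information to the Fisher information of the measurement. When $s$ parameters must be chosen out of $p\gg s$ using $n$ samples, the dominant classical cost is that of the search, $s\log(p/s)/n$. We ask whether the quantum factor multiplies this cost too. We study quantum Boltzmann machines that weakly perturb a known reference state by terms that are BKM-orthonormal and suitably bounded. The terms need not commute with each other or with the reference state. For all true states near the reference state, we prove a dimension-free oracle inequality whose penalty contains no Fisher information. When $p/s\to\infty$, $n\gg s^2\log(p/s)$, and the total coupling tends to zero slowly enough, the minimax risk is $(1+o(1))\,s\log(p/s)/n$, with the classical constant. In the same regime, adaptive measurements on $o(n/\log(p/s))$ copies at a time lose at least the smallest ratio of BKM to symmetric logarithmic derivative information among the terms. The optimal collective measurement comes from a minimax argument and is not claimed to be efficient.

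## 1. Introduction

Estimating the state of a large quantum system requires a model. A quantum Boltzmann machine (QBM) [1], for example, is specified by a list of terms in a Hamiltonian. Often one has a long list of possible terms and expects only a few to be present. The data must then determine which terms to keep as well as their coefficients.

Classical statistics separates these two costs. Akaike's criterion (AIC) [2] accounts for fitting the coefficients of a given model. When all subsets of $p$ variables compete, the search adds a cost of order $\log p$ per variable. This leads to the risk inflation criterion (RIC) [3] and to thresholding [4], whose sharp minimax constants are known [5, 6].

For quantum states, Yano and Yamamoto [7] derived information criteria for the quantum relative entropy, later extended to singular models [8]. Their penalty exceeds the classical one by a ratio of Fisher informations. For a term that does not commute with the state, no measurement brings this ratio down to one. These works treat fixed models and a fixed measurement.

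Other results bear on the search. Rank selection [9, 10] and thresholding of Pauli coefficients [11] have been analyzed for fixed Pauli measurements, and polynomial sample bounds are known for QBM learning [12]. Collective measurements can estimate $p$ bounded expectation values to accuracy $O(\log p/\sqrt n)$ in any dimension [13, 14]; thresholding at that accuracy costs $(\log p)^2/n$ per term. To our knowledge, the sharp cost of a sparse search has not been determined for any noncommutative model.

In this paper we ask whether the quantum factor of Ref. [7] multiplies the cost of the search. For weakly coupled QBMs with orthonormal, suitably bounded terms, the answer depends on the measurement. If $o(n/\log(p/s))$ copies are measured at a time, a quantum factor remains. If all copies are measured together, it disappears to leading order.

The reason is that a search is governed by the probability of a rare false alarm, whereas a fit is governed by a variance. Hayashi [15] showed that the BKM information is the large deviation limit of quantum estimation, attained by estimators that are superefficient at one point. He also showed that measuring boundedly many copies at a time yields only the symmetric logarithmic derivative (SLD) information. Sparse estimation needs this kind of superefficiency at zero, but for $p$ incompatible parameters at once, each in the presence of the others. We construct a test for each parameter that tolerates the others. We then combine the tests through the pretty good measurement, in such a way that its factor of two affects only a lower-order term.

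Section 2 recalls the classical theory and the quantum penalty. Section 3 states the results, Section 4 evaluates them for spin models, and Section 5 concludes. The proofs are in the appendices.

## 2. Classical selection among many models: RIC and soft thresholding

For $\theta\in\mathbb R^p$, we write $|\theta|$ for the Euclidean norm, $|\theta|_1$ for the $\ell^1$ norm, and $|\theta|_0$ for the number of nonzero entries. Soft thresholding, $T_t(x)=\mathrm{sgn}(x)\max(|x|-t,0)$, acts entrywise on vectors.

Suppose we observe $n$ samples from $\mathcal N(\theta,\mathbb 1_p)$. Minimizing $-2\,(\text{log-likelihood})+2\lambda|\theta|_0$ gives AIC for $\lambda=1$ and RIC for $\lambda=\log p$. Put
$$L=\log(p/s).$$
As $p/s\to\infty$, the minimax Kullback–Leibler risk over $|\theta|_0\le s$ is $(1+o(1))\,sL/n$. It is attained by soft thresholding the sample mean at $\sqrt{2L/n}$ [5, 6]. If the support is known, the risk is only $s/(2n)$.

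For a quantum model and a fixed measurement $\{\Pi_x\}$, the criterion of Ref. [7] is
$$\mathrm{QAIC}_{\rm LL}=-2\,(\text{log-likelihood})+(\text{number of parameters})+\mathrm{Tr}(J_QI_C^{-1}).$$
Here $J_Q$ is the BKM information matrix and $I_C$ is the Fisher information matrix of the outcomes. In a realizable regular model, the last term is asymptotically $2n$ times the relative entropy risk of maximum likelihood.

Let $J_S$ be the SLD information matrix. Every measurement, even a collective one, satisfies $I_C\le J_S$ per copy [16]. Hence, if $J_Q=\mathbb 1$ and $J_{S;jj}\le1/\kappa$ for all $j$, a model with $s$ parameters has
$$\mathrm{Tr}(J_QI_C^{-1})\ge\kappa s .$$
Rescaling the noise in the Gaussian model suggests that the search should then cost at least $\kappa sL/n$.

## 3. Quantum selection among many models

Let $\rho_0$ be a known invertible state on a finite-dimensional space, and let $H_1,\dots,H_p$ be Hermitian. We consider the QBM
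$$\sigma(\theta)=\frac{\exp(\log\rho_0+H_\theta)}{\mathrm{Tr}\exp(\log\rho_0+H_\theta)},\qquad H_\theta=\sum_j\theta_jH_j .$$
Each support of $\theta$ defines a candidate model. The loss is $D(\rho\|\sigma)=\mathrm{Tr}\,\rho(\log\rho-\log\sigma)$.

For a state $\tau$, put $\mathcal J_\tau(A)=\int_0^1\tau^tA\tau^{1-t}dt$. The BKM inner product at $\rho_0$ is $\langle A,A'\rangle=\mathrm{Tr}(A^\dagger\mathcal J_{\rho_0}(A'))$, with norm $\|A\|_Q$. The operator norm is $\|A\|$. We assume throughout:

- **(A1)** $\mathrm{Tr}\,\rho_0H_j=0$ and $\langle H_i,H_j\rangle=\delta_{ij}$, so that $J_Q(0)=\mathbb 1$.
- **(A2)** $\|\rho_0^{1/2}H_j\rho_0^{-1/2}\|\le B$ for all $j$.

Condition (A2) implies $\|H_j\|\le B$. Weak coupling is expressed by the sets
$$\Theta_\varepsilon=\{\theta:|\theta|_1\le\varepsilon/(3B)\},\qquad \mathcal N_\varepsilon=\{\text{states }\rho:e^{-\varepsilon}\rho_0\le\rho\le e^{\varepsilon}\rho_0\}.$$

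### 3.1. Cost of the search: Collective measurements

The benchmark is the best penalized model, chosen with knowledge of $\rho$:
$$\Phi_n(\rho)=\min_{\theta\in\Theta_\varepsilon}\big\{nD(\rho\|\sigma(\theta))+\lambda|\theta|_0\big\}+pe^{-\lambda}.$$

**Theorem 1.** *For every $B\ge1$ and $\delta>0$ there are $\lambda_0,\varepsilon_0>0$, depending only on $B$ and $\delta$, with the following property. Assume (A1) and (A2), and let $\lambda\ge\lambda_0$, $0<\varepsilon\le\varepsilon_0$ and $n\ge1$. There is a measurement on $n$ copies, with outcome $\hat\theta\in\Theta_\varepsilon$, such that for every $\rho\in\mathcal N_\varepsilon$,*
$$n\,\mathbb E\,D(\rho\|\sigma(\hat\theta))\le(1+\delta)\Phi_n(\rho),\qquad \lambda\,\mathbb E|\hat\theta|_0\le(1+\delta)\Phi_n(\rho).$$

The true state need not belong to any model, and $p$ may be much larger than $n$. The second bound controls the size of the selected model. For large $p$, the choice $\lambda=\log p$ gives a quantum counterpart of RIC that requires no knowledge of the sparsity.

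The proof uses three lemmas. Define $\xi(\rho)=\mathcal J_{\rho_0}^{-1}(\rho-\rho_0)$ and $\xi_\theta=\xi(\sigma(\theta))$, so that $\langle A,\xi(\rho)-\xi(\tau)\rangle=\mathrm{Tr}\,A^\dagger(\rho-\tau)$. The first lemma says that the problem is almost Euclidean.

**Lemma 1.** *Let $\varepsilon\le1/3$, $\theta,\theta'\in\Theta_\varepsilon$ and $\rho,\tau\in\mathcal N_\varepsilon$. Then:*

*(a) $\sigma(\theta)\le e^{3B|\theta-\theta'|_1}\sigma(\theta')$. In particular $\sigma(\theta)\in\mathcal N_\varepsilon$.*

*(b) $e^{-\varepsilon}\|\xi(\rho)-\xi(\tau)\|_Q^2\le2D(\rho\|\tau)\le e^{\varepsilon}\|\xi(\rho)-\xi(\tau)\|_Q^2$.*

*(c) $\|\xi_\theta-\xi_{\theta'}-H_{\theta-\theta'}\|_Q\le3\varepsilon|\theta-\theta'|$.*

The second lemma is not new in substance. The factor two for the pretty good measurement is due to Mishra, Lami and Wilde [17]; see also [18]. The passage to the worst case by minimax follows [19, 13, 14].

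**Lemma 2.** *Let $u$ be a bounded $\mathbb R^p$-valued function on a set of finite-dimensional states. Suppose that for each $j$ some measurement estimates $u_j(\varrho)$ with mean square error $r_j(\varrho)$. Then one measurement, with finitely many outcomes $\hat u$, satisfies $\mathbb E_\varrho|\hat u-u(\varrho)|^2\le2\sum_jr_j(\varrho)$ for every $\varrho$ in the set.*

The third lemma provides the test. Work in an eigenbasis of $\rho_0$ with eigenvalues $\pi_x$, and put $\omega_{xx'}=\log(\pi_x/\pi_{x'})$. For a real function $f$, define the filtered operator $A^f$ by $(A^f)_{xx'}=f(\omega_{xx'})A_{xx'}$.

**Lemma 3.** *For $B\ge1$ and $\delta,\gamma\in(0,1)$ there are constants $C_1,\lambda_1,\varepsilon_1,\eta>0$ and a finite set $\mathcal F$ of functions $\mathbb R\to[0,1]$, depending only on $B,\delta,\gamma$, with the following property. Let $H$ be one of the $H_j$, let $\tau$ be a known state, and let $\lambda\ge\lambda_1$ and $m\ge C_1\lambda$. There is a test on $m$ copies such that, for every $\rho\in\mathcal N_{\varepsilon_1}$ and with $X=\xi(\rho)-\xi(\tau)$:*

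*(a) if $m|\langle H^f,X\rangle|^2\le\eta\lambda$ for all $f\in\mathcal F$, it fires with probability at most $e^{-\lambda}/\lambda$;*

*(b) if $m\langle H,X\rangle^2\ge2(1+\delta)\lambda$, it fires with probability at least $1-\gamma$.*

The test splits $H$ into frequency bands. On many copies, each band behaves as a thermal oscillator. The test measures the energy of these oscillators, whose Boltzmann tail gives the BKM exponent.

Applying Lemma 2 to $\theta$ itself would lose the sharp constant. We apply it instead to the *soft-thresholded parameter*. By Lemma 3, its coordinates can be estimated separately with negligible total error, and twice that error is still negligible. The leading cost is then the deterministic bias of thresholding. Appendix A gives the details.

### 3.2. Cost of the search: Optimality and restricted measurements

Define the minimax risk
$$R=\inf\ \sup_{\theta\in\Theta_\varepsilon,\ |\theta|_0\le s}\mathbb E\,D(\sigma(\theta)\|\hat\sigma),$$
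where the infimum is over all measurements on $n$ copies and all state-valued estimators $\hat\sigma$. We also use two restricted versions.

- For $R_k$, disjoint groups of at most $k$ copies are measured in turn. Only classical information is retained, and each group size and measurement may depend on earlier outcomes.
- For $R_\Pi$, a given measurement $\Pi$ is applied to each copy, as in Ref. [7].

**Theorem 2.** *Consider a sequence of problems satisfying (A1) and (A2) with fixed $B$, in arbitrary dimensions, such that*
$$p/s\to\infty,\qquad\varepsilon\to0,\qquad s\sqrt{L/n}=o(\varepsilon).$$
*Let $\kappa\ge1$ be fixed. Then:*

*(i) $R=(1+o(1))\,sL/n$.*

*(ii) If $J_{S;jj}(0)\le1/\kappa$ for all $j$ and $k=o(n/L)$, then $R_k\ge(\kappa-o(1))\,sL/n$.*

*(iii) If $\Pi$ has $I_{C;jj}(0)\le1/\kappa$ for all $j$, then $R_\Pi\ge(\kappa-o(1))\,sL/n$.*

A suitable $\varepsilon$ exists whenever $n\gg s^2L$. The upper bound in (i) is Theorem 1 with $\lambda=L$, since then $\Phi_n(\sigma(\theta))\le sL+s$. The lower bounds are proved in Appendix C. Part (ii) is a minimax analogue, with growing group size, of the restriction found in Ref. [15].

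By Lemma 1, $D(\sigma(\theta)\|\sigma(\hat\theta))=(1+O(\varepsilon))|\theta-\hat\theta|^2/2$. Thus (i) also describes a minimax *mean square error* whose constant is set by the BKM information, although the Cramér–Rao bound is set by the smaller SLD information.

## 4. Analytical demonstration

Consider $N$ qubits with Pauli operators $\mathsf X_j,\mathsf Z_j$, in the asymptotic regime of Theorem 2. In the first two examples,
$$\rho_0=\bigotimes_j\frac{e^{g\mathsf X_j}}{2\cosh g}$$
for a fixed transverse field $g>0$. Both satisfy (A1) after normalization, and (A2) with $B$ depending only on $g$.

**Sparse longitudinal fields.** Let $H_j\propto\mathsf Z_j$. Then $J_S(0)=\mathbb 1/\kappa$ with $\kappa=g/\tanh g$. Measuring every $\mathsf Z_j$ gives $I_C=J_S$ at $\theta=0$, so $\kappa=\mathrm{Tr}(J_QI_C^{-1})/p$ is exactly the factor of Ref. [7].

Here (ii) and (iii) are attained. Soft threshold the sample mean of $\mathsf Z_j$ at $\sqrt{2L/n}$. The mean square error is at most $(\sqrt{2L}+1)^2/n$ if $\theta_j\ne0$. By Hoeffding's inequality, it is at most $2e^{-L}/(nL)$ if $\theta_j=0$. The mean of $\mathsf Z_j$ depends only on $\theta_j$, with slope $\kappa^{-1/2}+o(1)$. Clipping, inverting this function and projecting onto $\Theta_\varepsilon$ gives risk $(\kappa+o(1))\,sL/n$.

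The scale $n/L$ in (ii) is also sharp in this example. The measurements in Appendix A for different $j$ act on different qubits, so they can be performed together without Lemma 2. They use groups of at most $Cn/L$ copies, where $C$ depends on $g$ and $\delta$, and give risk at most $(1+\delta)(sL+s)/n$.

**Transverse-field Ising model on an unknown graph.** Let the terms be proportional to $\mathsf Z_i\mathsf Z_j$ for $i<j$. Distinct terms are orthogonal, because some qubit carries only one $\mathsf Z$. Each term has the frequencies $0$ and $\pm4g$, and a direct calculation gives
$$\kappa=\frac1{J_{S;jj}(0)}=\frac{1+w}{1+w^2/\cosh2g},\qquad w=\frac{\sinh2g}{2g}.$$
This equals about $1.50$, $2.89$ and $7.71$ at $g=1,2,4$, and grows like $2g$. For each fixed $g$, every adaptive single-copy strategy has asymptotic minimax risk at least $\kappa$ times the collective one.

**All Pauli strings.** Let $\rho_0=\mathbb 1/2^N$ and take all $p=4^N-1$ nontrivial Pauli strings, so that $B=1$. Every single-copy measurement has $\mathrm{Tr}\,I_C\le2^N-1$ [20], and hence $\mathrm{Tr}(J_QI_C^{-1})/p\ge2^N+1$. Theorem 2(i) still gives the constant one, and the requirement on $n$ is met once $n\gg s^2N$.

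## 5. Conclusion

For weakly coupled QBMs satisfying (A1) and (A2), the quantum factor in the Akaike penalty does not multiply the leading cost of a sparse search. That cost has its classical value under collective measurements. A factor of at least the smallest BKM-to-SLD ratio returns when $o(n/L)$ copies are measured at a time.

Several limitations remain. The constants $\lambda_0$ and $\varepsilon_0$ depend on $B$, so the results are not uniform as the temperature tends to zero. We have not treated correlated terms or strong couplings. We have matched the lower bound for restricted measurements only in the first example of Section 4. Finally, Lemma 2 gives no efficient circuit, and it would be useful to find one for the Ising example.

## Appendix A. Details of the oracle inequality

We take $\delta$ below a small absolute constant and prove Theorem 1 with $1+O(\delta)\le2$ in place of $1+\delta$. In this appendix, constants in $O(\cdot)$ are absolute, while $C$ may depend on $B$ and $\delta$. Use Lemma 3 with $\gamma=\delta^5$. We require $\lambda_0\ge\lambda_1$ and $\varepsilon_0\le\min(\varepsilon_1,\delta,1/(2C_1))$, and impose further conditions depending only on $B,\delta$ below.

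The proof is by induction on $n$. Write $\Phi=\Phi_n(\rho)$, and let $\theta^*$ attain the minimum in its definition. The procedure does not use $\theta^*$.

**Small $n$.** If $n\le2C_1\lambda$, output $\hat\theta=0$. If $\theta^*=0$, the claim is immediate. Otherwise $nD(\rho\|\rho_0)\le n\varepsilon\le\lambda\le\Phi$.

**Pilot estimate.** For larger $n$, put $n_1=\lceil\delta n\rceil$ and $m=n-2n_1$. For $\lambda_0$ large, $m\ge(1-3\delta)n\ge C_1\lambda$. Apply the induction hypothesis to $n_1$ copies to obtain $\tilde\theta$. Define
$$X=\xi(\rho)-\xi_{\tilde\theta},\qquad Y=\xi(\rho)-\xi_{\theta^*},\qquad V=\|X\|_Q^2+|\tilde\theta-\theta^*|^2 .$$
Lemma 1(c) gives $|\tilde\theta-\theta^*|\le2\|X-Y\|_Q$. Since $\Phi_{n_1}\le\Phi$, Lemma 1(b) gives
$$n\|Y\|_Q^2\le3\Phi,\qquad n\,\mathbb E\|X\|_Q^2\le6\Phi/\delta,\qquad n\,\mathbb EV\le60\Phi/\delta.\tag{A.1}$$

**Estimating one coordinate.** Condition on $\tilde\theta$ and set
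$$y_j=\tilde\theta_j+\langle H_j,X\rangle,\qquad t=\sqrt{2(1+\delta)\lambda/m},\qquad u=T_{(1+\delta)t}(y).$$
We estimate $u_j$ from the remaining copies as follows.

1. Measure $H_j$ on $n_1$ copies. This gives an unbiased estimate $\hat y_j$ of $y_j$ with variance at most $B^2/n_1$.
2. Run the test of Lemma 3 on the other $m$ copies, with $H=H_j$ and $\tau=\sigma(\tilde\theta)$.
3. Say that $j$ is *kept* if the test fires or $|\tilde\theta_j|>\delta t$. Output $T_{(1+\delta)t}(\hat y_j)$ if $j$ is kept, and $0$ otherwise.

Soft thresholding is 1-Lipschitz and the two measurements are independent. The mean square error therefore satisfies
$$r_j\le\frac{B^2}{n_1}\Pr(j\text{ kept})+u_j^2\Pr(j\text{ not kept}).$$

The second term vanishes unless $u_j\ne0$ and $|\tilde\theta_j|\le\delta t$. In that case $|\langle H_j,X\rangle|\ge t+|u_j|$, so Lemma 3(b) bounds the term by $\gamma\langle H_j,X\rangle^2$. By Bessel's inequality, these terms sum to at most $\gamma\|X\|_Q^2$.

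For the first term, call $j$ *exceptional* if any of the following holds:

- $\theta_j^*\ne0$;
- $|\tilde\theta_j-\theta_j^*|>\delta t$;
- $m|\langle H_j^f,X\rangle|^2>\eta\lambda$ for some $f\in\mathcal F$.

Filtering by $f\in\mathcal F$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle$. Hence
$$\sum_j|\langle H_j^f,X\rangle|^2=\sum_j|\langle H_j,X^f\rangle|^2\le\|X\|_Q^2 .$$
It follows that there are at most $|\theta^*|_0+CnV/\lambda$ exceptional indices. Every other index is kept with probability at most $e^{-\lambda}/\lambda$, by Lemma 3(a). Thus
$$n\sum_jr_j\le\frac{C(\Phi+nV)}{\lambda}+\gamma n\|X\|_Q^2 .$$

**Estimating all coordinates.** For each value of $\tilde\theta$, apply Lemma 2 to the states $\rho^{\otimes(n-n_1)}$ with $\rho\in\mathcal N_\varepsilon$, and to the function $u$. Average over $\tilde\theta$ and use (A.1). For $\lambda_0$ large, the outcome $\hat u$ satisfies
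$$n\,\mathbb E|\hat u-u|^2\le14\delta^4\Phi.\tag{A.2}$$
With $\mathsf P$ the Euclidean projection onto $\Theta_\varepsilon$, output
$$\hat\theta=\mathsf P\,T_{\delta t}(\hat u).$$

**Calculation of the risk.** Put $z_j=\theta_j^*+\langle H_j,Y\rangle$, $t'=(1+2\delta)t$ and $\theta^\circ=\mathsf P\,T_{t'}(z)$. These are deterministic. Lemma 1(c) gives $|y-z|\le3\varepsilon|\tilde\theta-\theta^*|$, so for $\varepsilon_0$ small,
$$n\,\mathbb E|y-z|^2\le\delta^4\Phi.\tag{A.3}$$
Since $T_{\delta t}T_{(1+\delta)t}=T_{t'}$ and all the maps involved are 1-Lipschitz, $|\hat\theta-\theta^\circ|\le|\hat u-u|+|y-z|$. Therefore
$$n\,\mathbb E|\hat\theta-\theta^\circ|^2\le25\delta^4\Phi.\tag{A.4}$$

We bound the bias by the argument of Ref. [21]. Projection onto an $\ell^1$ ball is itself soft thresholding. Thus $\theta^\circ=T_{t'+t''}(z)$ for some $t''\ge0$, with $t''=0$ unless $\theta^\circ$ lies on the boundary. Then $(z-\theta^\circ)/(t'+t'')$ is a subgradient of $|\cdot|_1$ at $\theta^\circ$, and $t''(|\theta^*|_1-|\theta^\circ|_1)\le0$. Consequently
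$$(z-\theta^\circ)\cdot(\theta^*-\theta^\circ)\le t'(|\theta^*|_1-|\theta^\circ|_1)\le t'\sqrt{|\theta^*|_0}\;|\theta^*-\theta^\circ|.$$
Expanding squares gives $|z-\theta^\circ|^2\le|z-\theta^*|^2+t'^2|\theta^*|_0$. By orthonormality and Lemma 1(b),
$$\frac n2\|Y-H_{\theta^\circ-\theta^*}\|_Q^2\le\frac n2\big(\|Y\|_Q^2+t'^2|\theta^*|_0\big)\le(1+O(\delta))\Phi.\tag{A.5}$$
In particular $n|\theta^\circ-\theta^*|^2=O(\Phi)$. Finally, Lemma 1(c) gives
$$\|\xi(\rho)-\xi_{\hat\theta}\|_Q\le\|Y-H_{\theta^\circ-\theta^*}\|_Q+|\hat\theta-\theta^\circ|+3\varepsilon|\hat\theta-\theta^*|.$$
Minkowski's inequality, (A.4), (A.5) and Lemma 1(b) now yield $n\,\mathbb ED(\rho\|\sigma(\hat\theta))\le(1+O(\delta))\Phi$.

**Calculation of the model size.** If $\hat\theta_j\ne0$, then $|\hat u_j|>\delta t$. This forces $\theta_j^*\ne0$, or $|y_j-\theta_j^*|>t$, or $|\hat u_j-u_j|>\delta t$. Since $t^2\ge2\lambda/n$,
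$$\lambda|\hat\theta|_0\le\lambda|\theta^*|_0+\frac n2|y-\theta^*|^2+\frac n{2\delta^2}|\hat u-u|^2 .$$
Use $|y-\theta^*|\le\|Y\|_Q+|y-z|$, together with (A.2), (A.3) and Lemma 1(b). The expectation is at most $(1+O(\delta))\Phi$, which completes the induction. ∎

## Appendix B. Construction of the test

We prove Lemma 3. Fix $h\in(0,1/10)$, depending only on $\delta$, such that
$$\frac{(1-7h)(1-h)^2(1+\delta)}{1+h}\ge\Big(1+\frac\delta2\Big)e^{3h}.\tag{B.1}$$
Constants $C$ depend only on $B$ and $\delta$, and we take $\varepsilon_1\le1/3$.

### B.1. Frequency bands

Let $\ell_{xx'}$ be the logarithmic mean of $\pi_x$ and $\pi_{x'}$. The measure
$$\mu=\sum_{x,x'}\ell_{xx'}|H_{xx'}|^2\,\delta_{\omega_{xx'}}$$
is symmetric and has total mass $\langle H,H\rangle=1$. Put $\varphi(\omega)=\omega/(e^\omega-1)$, so that $\pi_{x'}=\ell_{xx'}\varphi(\omega_{xx'})$. Then
$$\mathrm{Tr}\,\rho_0(H^f)^\dagger H^{f'}=\int ff'\varphi\,d\mu,\qquad(H^f)^\dagger=H^{\check f},\qquad\check f(\omega)=f(-\omega).\tag{B.2}$$
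We will use $\varphi(-\omega)=\varphi(\omega)+\omega$ and $|(\log\varphi)'|\le1$.

The measure $d\nu=\frac12(\varphi+\check\varphi)\,d\mu$ has mass $\mathrm{Tr}\,\rho_0H^2\le B^2$. With $G=\rho_0^{1/2}H\rho_0^{-1/2}$, condition (A2) gives $\int e^\omega\check\varphi\,d\mu=\mathrm{Tr}\,\rho_0GG^\dagger\le B^2$. Hence $\nu(|\omega|\ge v)\le2B^2e^{-v}$ for $v>0$.

Choose integers $M,M'$ with
$$2B^2e^{-(M-1)h}+B^2/M'\le h^3/256 .$$
For $b=0,\dots,M-1$, divide $(bh,(b+1)h)$ into $M'$ equal open intervals, and let the *gap* $I_b$ be one of least $\nu$-mass. Define trapezoidal functions as follows.

- For $b\ge1$, the function $f_b$ equals $1$ between $I_{b-1}$ and $I_b$ and falls linearly to $0$ at their midpoints.
- The even function $f_0$ is defined in the same way from $-I_0$ and $I_0$.

The functions $f_0,f_b,\check f_b$ have pairwise zero products, and each has support of diameter at most $2h$. The remainder $f_*=1-f_0-\sum_{b\ge1}(f_b+\check f_b)$ is even and takes values in $[0,1]$. It vanishes outside the gaps $\pm I_b$ and the set $|\omega|\ge(M-1)h$. Therefore
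$$\mathrm{Tr}\,\rho(H^{f_*})^2\le e^{\varepsilon_1}\int f_*^2\,d\nu\le h^3/128.\tag{B.3}$$

Let $\mathcal F$ be the finite set of all $f_b$ and $f_*$ that can arise from any choice of gaps. A trapezoid has an integrable Fourier transform, so $H^{f_b}$ is an absolutely convergent integral of the operators $\rho_0^{it}H\rho_0^{-it}$. It follows that $\|H^f\|\le C$ for all $f\in\mathcal F$.

Put $A_b=H^{f_b}$ and $w_b=\int f_b^2d\mu+h/(2M)$. Define the Hermitian operators
$$R_0=\frac{A_0}{\sqrt{w_0}},\qquad R_b=\frac{A_b+A_b^\dagger}{\sqrt{2w_b}},\qquad R_{-b}=\frac{i(A_b^\dagger-A_b)}{\sqrt{2w_b}}\qquad(1\le b<M).$$
They satisfy $\|R_i\|\le C$ and $\mathrm{Tr}\,\rho_0R_i=0$. Moreover $H-H^{f_*}=\sqrt{w_0}R_0+\sum_{b\ge1}\sqrt{2w_b}R_b$, and $w_0+2\sum_{b\ge1}w_b\le1+h$. By the Cauchy–Schwarz inequality,
$$\langle H-H^{f_*},X\rangle^2\le(1+h)\sum_i\langle R_i,X\rangle^2.\tag{B.4}$$

### B.2. The energy of one block

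On a block of $k$ copies, we measure the observable
$$W=\frac12\sum_iQ_i^2,\qquad Q_i=\frac1{\sqrt k}\sum_{\alpha=1}^k(R_i-\mathrm{Tr}\,\tau R_i)^{(\alpha)} .$$
Write $Q_i=F_i+d_i$, where $F_i$ is centered in $\rho^{\otimes k}$ and $d_i=\sqrt k\,\langle R_i,X\rangle$.

Expand a product of the $F_i$ over the copies. Terms in which some copy occurs exactly once have mean zero. Those in which every occurring copy occurs twice give Wick's sum over pairings, up to $O(1/k)$. The rest contribute $O(k^{-1/2})$. This is the moment form of the quantum central limit theorem [22].

The trace norm of $\rho-\rho_0$ is at most $e^{\varepsilon_1}-1$. Hence, for each integer $q$ and $|d|\le1$,
$$|\mathbb EW^q-\mathbb EW_\infty^q|\le C_q(k^{-1/2}+\varepsilon_1+|d|).\tag{B.5}$$
Here $C_q$ depends only on $q,B,\delta$, and $W_\infty$ is the same polynomial in the centered Gaussian system with two-point function $\mathrm{Tr}\,\rho_0R_iR_{i'}$.

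By (B.2), different bands are independent in this system, and
$$W_\infty=\tfrac12\zeta^2+\sum_{b\ge1}c_b\big(a_b^\dagger a_b+\tfrac12\big).$$
The variable $\zeta$ is a centered normal with variance $\int f_0^2\varphi\,d\mu/w_0\le e^h$. The mode $a_b$ is thermal with mean occupation $\bar n_b$, where
$$c_b=\frac1{w_b}\int f_b^2\,\omega\,d\mu\le Mh,\qquad c_b\bar n_b=\frac1{w_b}\int f_b^2\varphi\,d\mu .$$
Bands with $A_b=0$ are omitted.

Let $\bar\omega_b$ be the mean of $\omega$ under the normalized measure $f_b^2\,d\mu$. Then $c_b\le\bar\omega_b$. Since $\varphi\le e^{2h}\varphi(\bar\omega_b)$ on the band, $\bar n_b\le e^{2h}/(e^{\bar\omega_b}-1)$. For $\beta=e^{-3h}$, convexity gives
$$\bar n_b(e^{\beta c_b}-1)\le\beta\bar n_b(e^{\bar\omega_b}-1)\le e^{-h}.$$
A thermal mode has $\mathbb Ee^{va^\dagger a}=(1-\bar n(e^v-1))^{-1}$. We conclude that
$$\mathbb Ee^{\beta W_\infty}\le C_0:=\Big(\frac{e^{Mh/2}}{1-e^{-h}}\Big)^M .$$
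In particular $\mathbb EW_\infty^q\le C_0\,q!/\beta^q$.

Set $K=q/\beta$. Whenever $|d|\le1$ and the right side of (B.5) is at most one, Markov's inequality gives
$$\Pr(W\ge K)\le P_q:=(C_0+1)\,q!/q^q .\tag{B.6}$$

For the opposite tail, write $W-|d|^2/2=\sum_id_iF_i+\frac12\sum_iF_i^2$. The $F_i$ have bounded fourth moments, so this observable has second moment at most $C(1+|d|^2)$. By Chebyshev's inequality,
$$|d|^2/2\ge(1+\delta/2)K\quad\Longrightarrow\quad\Pr(W<K)\le C/q.\tag{B.7}$$

### B.3. Combining the blocks

Fix $q$ so large that the bound in (B.7) is at most $h\gamma$ and $2P_q^{1-h}\le e^{-(1-2h)q}$. This is possible by Stirling's formula. Put
$$N=\Big\lceil\frac{(1+h)\lambda}{(1-2h)q}\Big\rceil,\qquad m_1=\lceil hm\rceil,\qquad k=\Big\lfloor\frac{m-m_1}N\Big\rfloor,\qquad\Delta=\frac h4\sqrt{\frac\lambda m}.$$
For $\lambda_1$ and $C_1$ large, $(1-7h)qm/\lambda\le k\le qm/\lambda$.

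Measure $W$ on $N$ blocks of $k$ copies, and measure $H^{f_*}$ on $m_1$ further copies. The test fires if either of the following occurs:

- at least $(1-h)N$ blocks give $W\ge K$;
- the sample mean of $H^{f_*}$ differs from $\mathrm{Tr}\,\tau H^{f_*}$ by more than $2\Delta$.

By (B.3) and Bernstein's inequality, the sample mean differs from its own expectation by at least $\Delta$ with probability at most
$$2\exp\Big(-\frac{m_1\Delta^2}{h^3/64+C\Delta}\Big)\le2e^{-2\lambda},$$
provided $C_1$ is large.

Under the hypothesis of (a), we have $|d|^2\le Cq\eta$. Choose $\eta\le h^2/16$ and $\varepsilon_1$ small, and $C_1$ large, so that (B.6) applies. Then also $|\langle H^{f_*},X\rangle|\le\Delta$. For $\lambda_1$ large, the firing probability is at most
$$2^NP_q^{(1-h)N}+2e^{-2\lambda}\le e^{-(1+h)\lambda}+2e^{-2\lambda}\le e^{-\lambda}/\lambda .$$

Under the hypothesis of (b), suppose first that $|\langle H^{f_*},X\rangle|\ge4\Delta$. Then the sample mean makes the test fire with probability at least $1-2e^{-2\lambda}\ge1-\gamma$.

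Otherwise $|\langle H-H^{f_*},X\rangle|\ge(1-h)|\langle H,X\rangle|$. Then (B.4), the lower bound on $k$ and (B.1) give $|d|^2/2\ge(1+\delta/2)K$. By (B.7), the expected number of blocks with $W<K$ is at most $h\gamma N$. By Markov's inequality, this number exceeds $hN$ with probability at most $\gamma$. ∎

## Appendix C. Proof of the lower bounds

We treat the three parts of Theorem 2 together, with $\kappa=1$ in part (i). Fix $\delta\in(0,1)$ and put
$$a^2=2\kappa(1-\delta)L/n,\qquad M=\lfloor p/s\rfloor .$$
We use the independent blocks prior [6]. Take $s$ disjoint sets of $M$ indices, choose one index uniformly from each, and set those coordinates equal to $a$ and the others to zero. The resulting $\theta$ eventually lies in $\Theta_\varepsilon$, because $sa=o(\varepsilon)$.

Fix one of the sets, and let $\theta'$ contain the coordinates chosen outside it. Let $P_j$ and $P_\varnothing$ be the laws of all outcomes under
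$$\rho=\sigma(\theta'+ae_j)\qquad\text{and}\qquad\tau=\sigma(\theta'),$$
respectively. We show below that, for some fixed $\alpha>1$, the Rényi divergence eventually satisfies
$$D_\alpha(P_j\|P_\varnothing)\le(1-\delta/2)L,\tag{C.1}$$
uniformly in $j$, $\theta'$ and the admissible strategy.

### C.1. Reduction to (C.1)

Let $v\in\mathbb R^M$ estimate the coordinates in the fixed set. Projecting onto the convex hull of the vectors $ae_j$ cannot increase the error, so assume that $v$ lies there. The list $\mathcal L=\{j:v_j>\delta a\}$ then has at most $1/\delta$ elements. By Hölder's and Jensen's inequalities,
$$\frac1M\sum_jP_j(j\in\mathcal L)\le\Big(\frac{e^{(1-\delta/2)L}}{\delta M}\Big)^{(\alpha-1)/\alpha}\longrightarrow0 .$$
If the true index is not listed, the squared error is at least $(1-\delta)^2a^2$. Summing over the sets, every estimator of $\theta$ has Bayes mean square error at least $(1-o(1))(1-\delta)^2sa^2$.

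For the loss $D(\sigma(\theta)\|\hat\sigma)$, the Bayes estimator is the posterior mean state $\bar\sigma$, which lies in $\mathcal N_\varepsilon$. Put $\hat\theta_j=\langle H_j,\xi(\bar\sigma)\rangle$. Lemma 1 and Bessel's inequality give
$$\sqrt{2e^\varepsilon D(\sigma(\theta)\|\bar\sigma)}\ge|\hat\theta-\theta|-3\varepsilon a\sqrt s .$$
The Bayes risk is therefore at least $(1-o(1))(1-\delta)^3\kappa sL/n$. Letting $\delta\to0$ proves the lower bounds.

It remains to prove (C.1). Put $\Gamma=\tau^{-1/2}\rho\,\tau^{-1/2}$. By Lemma 1(a), eventually $\|\Gamma-\mathbb 1\|\le4Ba$.

### C.2. Collective measurements

For $1<\alpha\le2$, data processing [23] gives
$$D_\alpha(P_j\|P_\varnothing)\le\frac n{\alpha-1}\log\mathrm{Tr}\,\rho^\alpha\tau^{1-\alpha}.$$
For $l>0$ and $1<\alpha\le3/2$, Taylor's theorem in $\alpha$ gives
$$l^\alpha\le l+(\alpha-1)\,l\log l+C(\alpha-1)^2(l-1)^2,$$
with $C$ absolute.

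Let $\rho_x,\tau_{x'}$ be the eigenvalues of the two states, with eigenvectors $|x\rangle,|x'\rangle$. Following [24], apply this inequality to $l=\rho_x/\tau_{x'}$ and sum with weights $\tau_{x'}|\langle x|x'\rangle|^2$. Since $\mathrm{Tr}\,\rho^2\tau^{-1}-1=\mathrm{Tr}\,\tau(\Gamma-\mathbb 1)^2$, we obtain
$$\mathrm{Tr}\,\rho^\alpha\tau^{1-\alpha}\le1+(\alpha-1)D(\rho\|\tau)+16C(\alpha-1)^2B^2a^2 .$$
By Lemma 1, $D(\rho\|\tau)\le(1+o(1))a^2/2$. Taking $\alpha$ close to $1$ proves (C.1) in case (i).

### C.3. Restricted measurements

For any measurement, let $l$ be the likelihood ratio of its outcome under $\rho$ against $\tau$. Expectations are taken under $\tau$.

First consider one copy. By Lemma 1(c), $\rho-\tau=\mathcal J_{\rho_0}(aH_j+E)$ with $\|E\|_Q\le3\varepsilon a$. The classical Fisher norm is bounded by the SLD norm [16], which is bounded by the BKM norm. Using $\tau\ge e^{-\varepsilon}\rho_0$, we get
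$$\sqrt{\mathbb E(l-1)^2}\le e^{\varepsilon/2}a(\kappa^{-1/2}+3\varepsilon).$$
This holds for every measurement in case (ii), and for $\Pi$ in case (iii). Since $|l-1|\le4Ba$, it implies $\mathbb E(\sqrt l-1)^2\le(1+o(1))a^2/(4\kappa)$.

The root fidelity of two states is the minimum of $\mathbb E\sqrt l$ over measurements [25], and it is multiplicative under tensor products. In case (ii), any measurement on $k'\le k$ copies therefore satisfies
$$\mathbb E(\sqrt l-1)^2\le(1+o(1))\,k'a^2/(4\kappa).\tag{C.2}$$
In case (iii) we use (C.2) only with $k'=1$.

Each value of $l$ is the expectation of $\Gamma^{\otimes k'}$ in the state proportional to $(\tau^{\otimes k'})^{1/2}\Pi_x(\tau^{\otimes k'})^{1/2}$. These states average to $\tau^{\otimes k'}$. By Jensen's inequality,
$$\mathbb E(l-1)^4\le\mathrm{Tr}\,\tau^{\otimes k'}(\Gamma^{\otimes k'}-\mathbb 1)^4 .$$
The right side is the fourth central moment of a product of $k'$ independent variables, each with mean one and within $4Ba$ of one. Burkholder's inequality bounds it by $O((k'a^2)^2)$. This is $o(k'a^2)$, because $ka^2\to0$.

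For fixed $\alpha\in(1,2]$ and all $l\ge0$,
$$l^\alpha-1-\alpha(l-1)\le2\alpha^2(\alpha-1)(\sqrt l-1)^2+C_\alpha(l-1)^4 .$$
Indeed, the first term on the right dominates near $l=1$, and the second dominates elsewhere. Combining these bounds gives
$$\mathbb El^\alpha\le\exp\Big((\alpha-1)(\alpha^2+o(1))\frac{k'a^2}{2\kappa}\Big).$$
This holds conditionally on every history, and the group sizes sum to at most $n$. Iterating over the groups gives $D_\alpha(P_j\|P_\varnothing)\le(\alpha^2+o(1))(1-\delta)L$. Taking $\alpha$ close to $1$ proves (C.1). ∎

## Appendix D. Local geometry and joint measurement

*Proof of Lemma 1.* (a) By (A2), its adjoint and the three-lines theorem, $\|\rho_0^tH_j\rho_0^{-t}\|\le B$ for $|t|\le1/2$. The operator $U(t)=e^{t(\log\rho_0+H_\theta)}\rho_0^{-t}$ solves $U'=U\rho_0^tH_\theta\rho_0^{-t}$. Hence $\|U(t)^{\pm1}\|\le e^{|t|B|\theta|_1}$. Writing $\sigma=\sigma(\theta)$, we get
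$$\|\sigma^tH_j\sigma^{-t}\|\le Be^{\varepsilon/3}\le2B .$$
Since $\partial_j\sigma=\mathcal J_\sigma(H_j-\mathrm{Tr}\,\sigma H_j)$, it follows that $\|\sigma^{-1/2}(\partial_j\sigma)\sigma^{-1/2}\|\le3B$. Now integrate the derivative of $\log\langle\psi|\sigma|\psi\rangle$ along the segment from $\theta'$ to $\theta$, for each vector $\psi$.

(b) The formula $\mathcal J_\sigma^{-1}(A)=\int_0^\infty(\sigma+v)^{-1}A(\sigma+v)^{-1}dv$ shows that $\mathcal J_\sigma^{-1}$ is decreasing in $\sigma$ as a quadratic form, and homogeneous of degree $-1$. Thus
$$e^{-\varepsilon}\mathcal J_{\rho_0}\le\mathcal J_\sigma\le e^\varepsilon\mathcal J_{\rho_0}\qquad(\sigma\in\mathcal N_\varepsilon).$$
Apply this to Taylor's formula
$$D(\rho\|\tau)=\int_0^1(1-t)\,\mathrm{Tr}\big[(\rho-\tau)\,\mathcal J_{\tau+t(\rho-\tau)}^{-1}(\rho-\tau)\big]dt .$$

(c) The map $\mathcal E=\mathcal J_{\rho_0}^{-1}\mathcal J_\sigma-\mathrm{id}$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with norm at most $e^\varepsilon-1$. The derivative of $\xi_\theta$ in the direction $v$ is $(\mathrm{id}+\mathcal E)(H_v-c\mathbb 1)$, where $c=\mathrm{Tr}\,\sigma H_v=\langle\mathcal E\mathbb 1,H_v\rangle$. Since $\|\mathbb 1\|_Q=1$, this derivative differs from $H_v$ by at most $(e^{2\varepsilon}-1)|v|\le3\varepsilon|v|$. Integrating along the segment proves (c). ∎

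*Proof of Lemma 2.* Restrict the outcomes to a compact set containing the range of $u$. The risk of a measurement $\{\Pi_v\}$ depends only on the operators $\sum_vv_j\Pi_v$ and $\sum_v|v|^2\Pi_v$, and is affine in them. By Carathéodory's theorem, the tuples obtained from measurements with finitely many outcomes form a compact convex set. Compactness reduces the claim to finitely many states. The minimax theorem then reduces it to the average under an arbitrary prior $P$ on those states.

Put $\tau=\sum_\varrho P(\varrho)\varrho$ and $\tau^{(j)}=\sum_\varrho P(\varrho)u_j(\varrho)\varrho$, and work on the support of $\tau$ in its eigenbasis. The pretty good measurement has elements $\tau^{-1/2}P(\varrho)\varrho\,\tau^{-1/2}$ and reports $u(\varrho)$. Its average error in coordinate $j$ is
$$2\Big(\mathbb E_Pu_j^2-\sum_{x,x'}\frac{|\tau^{(j)}_{xx'}|^2}{\sqrt{\tau_x\tau_{x'}}}\Big).$$

A real-valued measurement with first moment operator $A$ has second moment operator at least $A^2$. As in [26], its average error is therefore at least
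$$\mathbb E_Pu_j^2-2\,\mathrm{Tr}\,A\tau^{(j)}+\mathrm{Tr}\,\tau A^2\ \ge\ \mathbb E_Pu_j^2-\sum_{x,x'}\frac{2|\tau^{(j)}_{xx'}|^2}{\tau_x+\tau_{x'}} .$$
The arithmetic–geometric mean inequality shows that the first error is at most $2\,\mathbb E_Pr_j$. Summing over $j$ completes the proof. ∎

## References

[1] M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy and R. Melko, *Phys. Rev. X* **8**, 021050 (2018).

[2] H. Akaike, *IEEE Trans. Automat. Control* **19**, 716 (1974).

[3] D. P. Foster and E. I. George, *Ann. Statist.* **22**, 1947 (1994).

[4] D. L. Donoho and I. M. Johnstone, *Biometrika* **81**, 425 (1994).

[5] D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern, *J. R. Stat. Soc. B* **54**, 41 (1992).

[6] I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, book draft, Chapter 8.

[7] H. Yano and N. Yamamoto, Quantum information criteria for model selection in quantum state estimation, arXiv:2304.10949.

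[8] H. Yano, Y. Maeda and N. Yamamoto, Statistical inference for quantum singular models, arXiv:2411.16396.

[9] M. Guţă, T. Kypraios and I. Dryden, Rank-based model selection for multiple ions quantum tomography, arXiv:1206.4032.

[10] C. Butucea, M. Guţă and T. Kypraios, Spectral thresholding quantum tomography for low rank states, arXiv:1504.08295.

[11] T. Cai, D. Kim, Y. Wang, M. Yuan and H. H. Zhou, Optimal large-scale quantum state tomography with Pauli measurements, arXiv:1603.07559.

[12] L. Coopmans and M. Benedetti, On the sample complexity of quantum Boltzmann machine learning, arXiv:2306.14969.

[13] F. G. Jeronimo, Q. Huang and L. Liu, Dimension-free polylogarithmic quantum shadow tomography, arXiv:2608.06345.

[14] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, Pretty good shadow tomography, arXiv:2610.06781.

[15] M. Hayashi, Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation, arXiv:quant-ph/0202003.

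[16] S. L. Braunstein and C. M. Caves, *Phys. Rev. Lett.* **72**, 3439 (1994).

[17] H. K. Mishra, L. Lami and M. M. Wilde, Near-optimal performance of square-root measurement for general score functions and quantum ensembles, arXiv:2505.20447.

[18] F. Albarelli, D. Branford and J. Rubio, Measurement incompatibility in Bayesian multiparameter quantum estimation, arXiv:2511.16645.

[19] A. W. Harrow and A. Winter, *IEEE Trans. Inf. Theory* **58**, 1 (2012).

[20] R. D. Gill and S. Massar, *Phys. Rev. A* **61**, 042312 (2000).

[21] V. Koltchinskii, K. Lounici and A. B. Tsybakov, *Ann. Statist.* **39**, 2302 (2011).

[22] N. Giri and W. von Waldenfels, *Z. Wahrsch. Verw. Gebiete* **42**, 129 (1978).

[23] D. Petz, *Rep. Math. Phys.* **23**, 57 (1986).

[24] M. Nussbaum and A. Szkoła, *Ann. Statist.* **37**, 1040 (2009).

[25] C. A. Fuchs and C. M. Caves, *Open Syst. Inf. Dyn.* **3**, 345 (1995).

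[26] S. D. Personick, *IEEE Trans. Inf. Theory* **17**, 240 (1971).
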